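\documentclass[11pt,fleqn]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hmax}{h_{\max}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title[Fourier transforms of CARMA processes on arbitrary grids]{Necessary and sufficient conditions in the limit theory of the truncated Fourier transform of L\'evy-driven CARMA processes on arbitrary grids}
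\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A L\'evy-driven CARMA process is observed on a grid of $[0,T]$ with gaps $h_1,\dots,h_N$, and its truncated Fourier transform is computed by the trapezoidal rule. For noise with finite variance, Fechner and Stelzer obtained the normal limit of the continuously observed transform under the condition $N\hmax^3\to0$. We show that their conclusion holds if and only if $\sum_jh_j^2=o(T)$. The characterisation extends to noise attracted to a stable law of index $\alpha>1$; under normal attraction it reads $\sum_jh_j^\alpha=o(T)$. We also determine the grids on which the transform is asymptotically Gaussian with some covariance. Finally, for finite variance, we prove that the trapezoidal rule with the long gaps left out recovers the continuous transform whenever any measurable function of the data does.
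\end{abstract}
\maketitle

\section{Introduction}

Continuous time autoregressive moving average (CARMA) processes go back to Doob \cite{Doob} in the Gaussian case and to Brockwell \cite{Br} for L\'evy noise. A main reason for using them is that they make sense for irregularly spaced data. Their frequency domain theory, however, is best developed for equidistant observations. Fasen and Fuchs studied the periodogram under equidistant high-frequency sampling, for noise with finite variance in \cite{FF1} and for symmetric stable noise in \cite{FF2}. A fixed step was treated by Fasen \cite{Fa}.

Irregular observation times are usually modelled by a stationary point process, as in Lii and Masry \cite{LM}. For renewal sampling, Bosserhoff, Francisci and Stelzer \cite{BFS} recently proved asymptotic normality of the integrated periodogram and of a Whittle estimator under moments of order $4+\delta$. Ould Haye and Philippe \cite{OP} obtained limit laws for partial sums of renewal sampled moving averages with long memory. Geoga and Beckman \cite{GB} construct quadrature weights for spectral estimation at irregular locations and analyse the resulting bias.

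The work closest to ours is that of Fechner and Stelzer \cite{FS}, who allow a general deterministic grid of $[0,T]$ with $N$ gaps, the largest of length $\hmax$. They assume that the noise is centred with finite variance and that
\begin{equation}\label{eq:FS}
N\hmax^3\to0\qquad(T\to\infty).
\end{equation}
Their main results \cite[Theorems 3.14 and 3.15]{FS} say that the trapezoidal approximation of the truncated Fourier transform is then consistent in $L^2$ and has the same normal limit as the transform itself. Condition \eqref{eq:FS} forces every gap to be $o(T^{-1/2})$. We know of no later weakening of it for general grids, and of no converse.

The mean square error of quadrature rules for random processes is a classical subject; see Benhenni and Cambanis \cite{BC} and the monograph of Ritter \cite{Ri}. For a fixed interval and regular designs, the orders in our Theorem \ref{thm:L2} are familiar from that theory. Here we need bounds which are uniform in the horizon and in the grid.

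In this paper we replace \eqref{eq:FS} by conditions which are necessary and sufficient. For centred noise with finite variance, and at any frequency where the spectral density is positive, the results are as follows.
\begin{enumerate}
\item The trapezoidal transform has the limit law of \cite{FS} if and only if $\sum_jh_j^2=o(T)$. The same condition characterises consistency (Theorem \ref{thm:main}).
\item If the noise has jumps, the standardised transform is asymptotically Gaussian if and only if $\hmax^2=o(T+\sum_jh_j^2)$ (Theorem \ref{thm:any}).
\item The continuous transform can be recovered by some measurable function of the observations if and only if $\sum_j\min(h_j,h_j^2)=o(T)$. An explicit linear rule then does so (Theorem \ref{thm:best}).
\end{enumerate}
None of these conditions requires $\hmax$ to be bounded. We also remove the assumption of a finite variance. The theorems are proved for noise in a stable domain of attraction, except that the impossibility statement in (3) is then restricted to linear rules. For bounded gaps, attraction to the normal law turns out to be necessary for a Gaussian limit (Proposition \ref{prop:DAN}).

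We take from Brockwell and Schlemm \cite{BS} and from \cite{FS} the idea of writing the quadrature error as a stochastic integral of a deterministic kernel. Most of the work goes into lower bounds for this kernel. These use localised test functions, a standard device in average case analysis \cite{Ri}, together with the positivity of the trapezoidal weights. The necessity of the condition for the limit \emph{law} comes from the case of equality in Jensen's inequality.

Section \ref{sec2} contains the model and the facts on L\'evy processes that we use. In Section \ref{sec3} we treat continuous observations first and then prove the results above. Section \ref{sec4} illustrates them by examples.

\subsection*{Notation}
We identify $\C$ with $\R^2$. The transpose is denoted by $^\top$, differentiation by $D$, and the norm of $L^k(\R)$ by $\|\cdot\|_k$. Integrals without limits extend over $\R$, and limits are taken as $T\to\infty$ unless stated otherwise. The letters $c,C$ denote positive constants which may change from line to line. They may depend on the model and on the frequencies, but not on $T$ or on the grid. We write $x\asymp y$ if $cy\le x\le Cy$.

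\section{Preliminaries}\label{sec2}

Let $p>q\ge0$ be integers, put $m=p-q$, and consider real polynomials
\[
a(z)=z^p+a_1z^{p-1}+\dots+a_p,\qquad b(z)=b_0+b_1z+\dots+b_qz^q,\quad b_q\ne0 .
\]
Let $\A$ be the companion matrix with last row $(-a_p,\dots,-a_1)$, and let $\e=(0,\dots,0,1)^\top$ and $\bb=(b_0,\dots,b_q,0,\dots,0)^\top$ in $\R^p$. The vectors $\e,\A\e,\dots,\A^{p-1}\e$ span $\R^p$. Let $L$ be a two-sided real L\'evy process with $\E e^{izL(1)}=e^{\psi(z)}$, Gaussian variance $\sigma_0^2$ and L\'evy measure $\nu$. The first assumption is in force throughout.

\begin{assumption}\label{ass1}
The zeros of $a$ have negative real parts, $L$ is not deterministic, and $\E\log^+|L(1)|<\infty$.
\end{assumption}

The equation $d\X=\A\X\,dt+\e\,dL$ then has the stationary solution $\X(t)=\int_{-\infty}^te^{\A(t-u)}\e\,dL(u)$, see \cite{BL}. The CARMA process is
\[
Y(t)=\bb^\top\X(t)=\int g(t-u)\,dL(u),\qquad g(t)=\bb^\top e^{\A t}\e\,\one_{[0,\infty)}(t).
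\]
For $\omega\in\R$ put $g_\omega(t)=e^{-i\omega t}g(t)$. There is $\kappa>0$ such that $g_\omega$, $g_\omega'$ and $g_\omega''$ are bounded by $Ce^{-\kappa t}$ for $t>0$. Moreover,
\[
R(\omega):=\int g_\omega(t)\,dt=\bb^\top(i\omega I-\A)^{-1}\e=\frac{b(i\omega)}{a(i\omega)} .
\]

In the absence of second moments, the size of a stochastic integral is measured by means of the functions
\[
\Phi(z)=\sigma_0^2z^2+\int\min(1,z^2x^2)\,\nu(dx),\qquad H(z)=\nu(\{x:z|x|>1\}),\qquad z\ge0 .
\]
Both are non-decreasing. The function $\Phi$ is continuous and positive on $(0,\infty)$, tends to $0$ at $0$, and satisfies
\begin{equation}\label{eq:doubling}
\min(1,t^2)\,\Phi(z)\le\Phi(tz)\le\max(1,t^2)\,\Phi(z),\qquad t,z\ge0 .
\end{equation}
In particular $\Phi(y+z)\le4\Phi(y)+4\Phi(z)$. We use these inequalities freely.

Call a measurable $f\colon\R\to\C$ \emph{admissible} if it is bounded, vanishes on a right half-line and decays exponentially at $-\infty$. By \cite{RR}, $\int f\,dL$ then exists and is infinitely divisible, with
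\[
\E\exp\Big(i\Re\Big(\bar\theta\int f\,dL\Big)\Big)=\exp\int\psi\big(\Re(\bar\theta f(u))\big)\,du,\qquad\theta\in\C .
\]
Its Gaussian covariance matrix has trace $\sigma_0^2\|f\|_2^2$, and its L\'evy measure is the image of $du\,\nu(dx)$ under $(u,x)\mapsto f(u)x$. The convergence criterion for infinitely divisible laws \cite[Theorem VII.2.9]{JS} therefore gives the following.

\begin{lemma}\label{lem:ID}
Let $f_n$ be admissible, let $\gamma_n\in\C$, and suppose that $\int f_n\,dL-\gamma_n\to W$ in distribution. Then $W$ is infinitely divisible, say with Gaussian covariance $\Sigma_W$ and L\'evy measure $\nu_W$, and for every $z>0$
\[
\int\Phi(z|f_n(u)|)\,du\to z^2\operatorname{tr}\Sigma_W+\int\min(1,z^2|x|^2)\,\nu_W(dx).
\]
The limit is zero if and only if $W$ is constant. If $W$ is Gaussian, then also $\int H(z|f_n(u)|)\,du\to0$ for every $z>0$.
\end{lemma}

The next assumption replaces the moment condition of \cite{FS}.

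\begin{assumption}\label{ass2}
There are $s_T>0$ such that $L(T)/s_T$ converges in distribution to a non-constant random variable $S$.
\end{assumption}

It is classical \cite[Chapter XVII]{Fe} that $S$ is then strictly stable with some index $\alpha\in(0,2]$, and that $s_T$ varies regularly with index $1/\alpha$. We write $\psi_S$ for the characteristic exponent of $S$. If $L(1)$ is in the domain of attraction of a stable law of index $\alpha\neq1$, the assumption holds, after subtraction of the mean when $\alpha>1$. By the \emph{finite variance case} we mean the setting of \cite{FS}, that is $\E L(1)=0$, $\E L(1)^2=\sigma^2<\infty$, $\alpha=2$ and $s_T=\sqrt T$.

We fix $\beta\in(0,\alpha)$, and take $\beta>1$ whenever $\alpha>1$.

\begin{lemma}\label{lem:Phi}
Let Assumption \ref{ass2} hold and let $M\ge1$.
\begin{enumerate}
\item[(a)] Locally uniformly in $z$, we have $T\psi(z/s_T)\to\psi_S(z)$ and $\Phi_T(z):=T\Phi(z/s_T)\to c_0z^\alpha$, where $c_0>0$.
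\item[(b)] $\Phi(tz)\le C_Mt^\beta\Phi(z)$ for $0\le t\le1$ and $0\le z\le M$.
\item[(c)] $|\psi(z)|\le C_M\Phi(|z|)$ for $|z|\le M$. For fixed $t>0$ we have $\psi(tz)-t^\alpha\psi(z)=o(\Phi(|z|))$ as $z\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first limit in (a) is the continuity theorem. The second is Lemma \ref{lem:ID} for $\one_{[0,T]}/s_T$, and it is locally uniform by monotonicity. Since $s_n\to\infty$ and $s_{n+1}/s_n\to1$, every small $z\neq0$ can be written as $y/s_n$ with $\frac12\le|y|\le1$, where $n\to\infty$ as $z\to0$. Hence (a) gives (c) near zero and shows that $\Phi$ varies regularly at zero with index $\alpha$. Potter's bounds \cite[Theorem 1.5.6]{BGT} give (b) near zero. Both bounds extend to $|z|\le M$ by continuity and positivity of $\Phi$.
\end{proof}

A family $(f_T)$ of admissible functions is called \emph{negligible} if $\sup|f_T|=O(s_T)$ and $\int\Phi(|f_T(u)|/s_T)\,du\to0$. Sums of negligible families are negligible. By Lemma \ref{lem:Phi}(c), every negligible family satisfies
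\begin{equation}\label{eq:negl}
\frac1{s_T}\int e^{-i\omega u}f_T(u)\,dL(u)\to0\quad\text{in probability.}
\end{equation}

\section{Limit laws for the Fourier transform}\label{sec3}

\subsection{Continuous Observations}
Let $\lambda$ be Lebesgue measure on $[0,T]$. Under Assumption \ref{ass2} the truncated Fourier transform is
\[
\F_T(\omega)=\frac1{s_T}\int_0^Te^{-i\omega t}Y(t)\,dt .
\]
For a finite signed measure $\pi$ on $[0,T]$ we define the kernel
\[
K_\pi(u)=\int g_\omega(t-u)\,\pi(dt),\qquad u\in\R,
\]
whose dependence on $\omega$ is suppressed. The next lemma is essentially \cite[Lemma 3.1]{FS}. We repeat the argument to show that no moments are needed.

\begin{lemma}\label{lem:rep}
If $\pi$ is a linear combination of $\lambda$ and point masses, then
\[
\int e^{-i\omega t}Y(t)\,\pi(dt)=\int e^{-i\omega u}K_\pi(u)\,dL(u).
\]
Under Assumption \ref{ass2},
\begin{equation}\label{eq:rep}
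\F_T(\omega)-\frac{R(\omega)}{s_T}\int_0^Te^{-i\omega u}\,dL(u)\to0\quad\text{in probability.}
\end{equation}
\end{lemma}

\begin{proof}
For a point mass the first identity is the definition of $Y$. The product rule for $e^{-i\omega t}\X(t)$ gives
\begin{align*}
\int_0^Te^{-i\omega t}Y(t)\,dt&=R(\omega)\int_0^Te^{-i\omega u}\,dL(u)\\
&\quad+\bb^\top(i\omega I-\A)^{-1}\big(\X(0)-e^{-i\omega T}\X(T)\big).
\end{align*}
Since $\int_s^\infty g_\omega(t)\,dt=\bb^\top(i\omega I-\A)^{-1}e^{(\A-i\omega I)s}\e$ for $s\ge0$, this is the first identity for $\pi=\lambda$. It also gives \eqref{eq:rep}, because $\X$ is stationary and $s_T\to\infty$.
\end{proof}

\begin{prop}\label{prop:cont}
Under Assumption \ref{ass2}, the finite-dimensional distributions of $\F_T$ converge to those of a process $Z$ determined by
\[
\log\E\exp\Big(i\sum_{k=1}^d\Re\big(\bar\theta_kZ(\omega_k)\big)\Big)=\lim_{T\to\infty}\frac1T\int_0^T\psi_S(\ell(u))\,du,
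\]
where $\ell(u)=\sum_{k=1}^d\Re(\bar\theta_kR(\omega_k)e^{-i\omega_ku})$.
\end{prop}

\begin{proof}
By the Weierstrass theorem, $\psi_S\circ\ell$ is a uniform limit of trigonometric polynomials. So the mean value exists, and it is continuous in $(\theta_k)$. By \eqref{eq:rep} it suffices to find the limit of $\frac1T\int_0^TT\psi(\ell(u)/s_T)\,du$. As $\ell$ is bounded, Lemma \ref{lem:Phi}(a) does this.
\end{proof}

In the finite variance case $\psi_S(z)=-\sigma^2z^2/2$, and $Z$ is the limit found in \cite{FS}. Its values at distinct non-negative frequencies are independent, $Z(0)\sim\mathcal N(0,\sigma^2R(0)^2)$, and $Z(\omega)\sim\mathcal N(0,\frac{\sigma^2}2|R(\omega)|^2I_{2\times2})$ for $\omega\neq0$. Thus $|Z(\omega)|^2$ is exponential with mean $\sigma^2|R(\omega)|^2$ for $\omega\ne0$. For symmetric stable noise, limits of this kind appear in \cite{FF2}.

\subsection{The Trapezoidal Rule on Non-equidistant Grids}
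For each $T\ge1$ let a deterministic grid $0=x_0<x_1<\dots<x_N=T$ be given. Grids for different $T$ need not be related. Put
\[
h_j=x_j-x_{j-1},\qquad d_j=\min(h_j,1),\qquad\mu=\sum_{j=1}^N\frac{h_j}2\,(\delta_{x_{j-1}}+\delta_{x_j}).
\]
The trapezoidal approximation of $\F_T(\omega)$ is
\[
\T_T(\omega)=\frac1{s_T}\int e^{-i\omega t}Y(t)\,\mu(dt).
\]
We consider the two conditions
\begin{equation}\label{G0}
\frac1T\sum_jh_jd_j\to0,\tag{G0}
\end{equation}
\begin{equation}\label{G1}
\sum_{j:\,h_j>1}\Phi(h_j/s_T)\to0 .\tag{G1}
\end{equation}
Condition \eqref{G0} holds if and only if $\sum_{h_j\ge\eps}h_j=o(T)$ for every $\eps>0$. We can now state our main theorem.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{ass1} and \ref{ass2} hold, and let $\omega_0\in\R$ satisfy $b(i\omega_0)\ne0$. Consider the following statements.
\begin{enumerate}
\item[(i)] Conditions \eqref{G0} and \eqref{G1} hold.
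\item[(ii)] $\T_T(\omega)-\F_T(\omega)\to0$ in probability for every $\omega\in\R$.
\item[(iii)] $\T_T(\omega_0)-\F_T(\omega_0)\to0$ in probability.
\item[(iv)] The finite-dimensional distributions of $\T_T$ converge to those of $Z$.
\item[(v)] $\T_T(\omega_0)\to Z(\omega_0)$ in distribution.
\item[(vi)] $\sum_{j=1}^N\Phi(h_j/s_T)\to0$.
\end{enumerate}
For every $\alpha\in(0,2]$, statements (i), (ii) and (iii) are equivalent and imply (iv) and (v). If $\alpha>1$, all six statements are equivalent. If $\alpha>1$ and $s_T=T^{1/\alpha}$, in particular in the finite variance case, they are equivalent to
\begin{equation}\label{eq:alpha}
\frac1T\sum_{j=1}^Nh_j^\alpha\to0 .
\end{equation}
\end{theorem}

Example \ref{ex:Cauchy} shows that (v) need not imply (i) when $\alpha=1$. With second moments we also have non-asymptotic error bounds.

\begin{theorem}\label{thm:L2}
Consider the finite variance case, let $\omega\in\R$, and put $r=\min(m,2)$. For all $T$ and all grids,
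\[
\frac cT\sum_jh_j^2d_j^{2m-1}\le\E|\T_T(\omega)-\F_T(\omega)|^2\le\frac CT\sum_jh_j^2d_j^{2r-1}.
\]
The two bounds have the same order if $p-q\le2$. For all $p$ and $q$, the error tends to zero if and only if $\sum_jh_j^2=o(T)$.
\end{theorem}

\begin{remark}
For $m=1$ and an equidistant grid with step $h\le1$, the mean square error is thus of exact order $h^2$. After normalisation, the bound stated in \cite[Theorem 3.9]{FS} is of order $T^2h^4$ for this grid, so it cannot hold when $Th\to0$. The reason is that $K_{\mu-\lambda}(u)$ receives a contribution of order $h$ from the gap containing $u$. The limit theorems of \cite{FS} remain valid, as they are contained in Theorems \ref{thm:main} and \ref{thm:L2}.
\end{remark}

The proofs require four lemmas. Call the $j$-th gap \emph{short} if $h_j\le1$ and \emph{long} otherwise. Split $\mu=\mu^\sh+\mu^\lo$ and $\lambda=\lambda^\sh+\lambda^\lo$ into the contributions of the short and of the long gaps. Then
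\begin{equation}\label{eq:split}
K_{\mu-\lambda}=K_{\mu^\sh-\lambda^\sh}-K_{\lambda^\lo}+K_{\mu^\lo}.
\end{equation}
Put $B(u)=\min(1,e^{\kappa u})\one_{(-\infty,T]}(u)$.

\begin{lemma}\label{lem:upper}
\begin{enumerate}
\item[(a)] We have $|K_\pi|\le CB$ for $\pi\in\{\lambda^\sh,\lambda^\lo,\mu^\sh\}$, and $|K_\mu|\le C(1+\hmax)B$. Moreover, $\int K_\mu(u)\,du=R(\omega)T$ and $\|K_{\lambda^\lo}\|_1\le C\sum_{h_j>1}h_j$.
\item[(b)] $\|K_{\mu^\sh-\lambda^\sh}\|_1\le C\sum_{h_j\le1}h_j^2$ and $\|K_{\mu^\sh-\lambda^\sh}\|_2^2\le C\sum_{h_j\le1}h_j^{2r+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) An interval of length one has mass at most $2$ under $\lambda^\sh$, $\lambda^\lo$ and $\mu^\sh$, and at most $1+\hmax$ under $\mu$. The pointwise bounds follow from the exponential decay of $g$. The other two claims follow from Fubini's theorem, since $\mu$ has total mass $T$.

(b) Let $k_j(u)$ be the error of the trapezoidal rule for $t\mapsto g_\omega(t-u)$ on a short gap $I_j=[x_{j-1},x_j]$. It vanishes for $u>x_j$. For $u<x_{j-1}$ the integrand is smooth on $I_j$, and the classical error bound gives
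\[
|k_j(u)|\le Ch_j^3e^{-\kappa(x_{j-1}-u)}\le C\int_{I_j}h_j^re^{-\kappa(t-u)}\,dt .
\]
If $m\ge2$, then $g(0)=\bb^\top\e=0$. So in all cases $|g(t)|\le Ct^{r-1}$ on $(0,1]$, and $|k_j(u)|\le Ch_j^r$ for $u\in I_j$. With $\rho=\sum_{h_j\le1}h_j^r\one_{I_j}$ we obtain
\[
|K_{\mu^\sh-\lambda^\sh}(u)|\le C\rho(u)+C\int_u^\infty\rho(t)e^{-\kappa(t-u)}\,dt .
\]
Young's inequality now gives both bounds.
\end{proof}

Next we show that the error caused by one gap cannot be cancelled by the rest of the grid.

\begin{lemma}\label{lem:local}
There is $\eps_0\in(0,\frac12]$, independent of $T$ and of the grid, with the following property. If $y$ is an endpoint of the $j$-th gap and $\pi\in\{\mu,\mu-\lambda\}$, then
\[
\int_{y-\eps_0d_j}^{y+\eps_0d_j}|K_\pi(u)|\,du\ge c\,h_jd_j^m .
\]
\end{lemma}

\begin{proof}
Let $\chi\in C^p(\R)$ have compact support. Taking Fourier transforms shows that $g_\omega*a(D+i\omega)\chi=b(D+i\omega)\chi$. Hence
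\begin{equation}\label{eq:dual}
\int K_\pi(u)\,\big(a(D+i\omega)\chi\big)(u)\,du=\int\varphi\,d\pi,\qquad\varphi:=b(D+i\omega)\chi .
\end{equation}
Fix a real $\chi_0\in C^p(\R)$ with support in $[-1,1]$ such that $\chi_0(s)=(1+s)^{p+1}$ on $[-1,0]$. On $[-1,0]$ we have $|\chi_0^{(k)}|\le\chi_0^{(q)}$ for $k\le q$, and $\chi_0^{(q)}(0)\ge1$.

Let $y=x_{j-1}$ and $\delta=\eps_0d_j$, and take $\chi(t)=b_q^{-1}\delta^q\chi_0((t-y)/\delta)$. Then
\[
\varphi(y+\delta s)=\chi_0^{(q)}(s)+\sum_{k<q}\gamma_k\delta^{q-k}\chi_0^{(k)}(s),
\]
where the $\gamma_k$ depend only on $b$ and $\omega$. Thus $|\varphi|\le C_1$, with $C_1$ independent of $\eps_0\le\frac12$. Choose $\eps_0$ so small that $\eps_0\sum_k|\gamma_k|\le\frac12$ and $16C_1\eps_0\le1$. Then $\Re\varphi\ge0$ on $[y-\delta,y]$, and $\Re\varphi(y)\ge\frac12$. The measure $\mu$ is positive, has mass at least $h_j/2$ at $y$, and has no mass in $(y,y+\delta]$. Therefore
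\[
\Re\int\varphi\,d\mu\ge\frac{h_j}4,\qquad\Big|\int\varphi\,d\lambda\Big|\le2C_1\delta\le\frac{h_j}8 .
\]
Since $|a(D+i\omega)\chi|\le C\delta^{-m}$, the claim follows from \eqref{eq:dual}. For $y=x_j$ use $(-1)^q\chi_0(-s)$ in place of $\chi_0(s)$.
\end{proof}

\begin{lemma}\label{lem:long}
Let $\pi\in\{\mu,\mu-\lambda\}$.
\begin{enumerate}
\item[(a)] If $\hmax>1$, then $|K_\pi|\ge c\hmax$ on a set of Lebesgue measure at least $c$.
\item[(b)] $\|K_{\mu^\lo}\|_2^2\le C\sum_{h_j>1}h_j^2$.
\item[(c)] If Assumption \ref{ass2} holds, $v>0$ and $\hmax\le Mv$, then
\[
c_M\int\Phi\Big(\frac{|K_{\mu^\lo}(u)|}v\Big)du\le\sum_{h_j>1}\Phi\Big(\frac{h_j}v\Big)\le C_M\int\Phi\Big(\frac{|K_\pi(u)|}v\Big)du .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that there is a long gap. Let $\mathcal E$ be the family of pairs $(y,w)=(x_{j-1},h_j)$ and $(y,w)=(x_j,h_j)$ with $h_j>1$, counted with multiplicity. An interval of length one contains the point $y$ of at most two pairs. Hence
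\[
|K_{\mu^\lo}(u)|\le C\sum_{\mathcal E}we^{-\kappa|y-u|}\le CQ(u),\qquad Q(u):=\max_{\mathcal E}we^{-\kappa|y-u|/2}.
\]
For a non-decreasing $F\ge0$ we have $F(Q(u))\le\sum_{\mathcal E}F(we^{-\kappa|y-u|/2})$. Integrating in $u$ gives (b) and, by Lemma \ref{lem:Phi}(b), the first inequality in (c).

Call a pair $(y,w)$ \emph{dominant} if $Q(y)=w$. Note that $Q(u)\le e^{\kappa|u-u'|/2}Q(u')$ for all $u,u'$. For a dominant pair, Lemma \ref{lem:upper}(a) therefore gives $|K_\pi|\le C(1+Q)\le Cw$ on $J=[y-\eps_0,y+\eps_0]$. On the other hand, $\int_J|K_\pi|\ge cw$ by Lemma \ref{lem:local}. Consequently
\begin{equation}\label{eq:dom}
|K_\pi|\ge cw\quad\text{on a subset of $J$ of measure at least $c$.}
\end{equation}
A pair with $w=\hmax$ is dominant, so (a) follows.

Given any $(y,w)\in\mathcal E$, let $(y',w')$ attain the maximum in $Q(y)$. Then $w\le w'e^{-\kappa|y-y'|/2}$. The pair $(y',w')$ is dominant, because $Q(y')\le e^{\kappa|y-y'|/2}Q(y)=w'$. By Lemma \ref{lem:Phi}(b) and the separation of the points $y$,
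\[
\sum_{\mathcal E}\Phi(w/v)\le C_M\sum_{(y',w')\text{ dominant}}\Phi(w'/v).
\]
Each point lies in at most two of the intervals $J$. So \eqref{eq:dom} yields the second inequality in (c).
\end{proof}

The last lemma deals with \eqref{G0}. If this condition fails, there are $\eps>0$ and a sequence of horizons $T\to\infty$ along which $\sum_{h_j\ge\eps}h_j\ge\eps T$. A gap of length $h\ge\eps$ contains at least $h/(2\eps)$ disjoint open intervals of length $\eps$. Along the sequence we thus find disjoint \emph{cells}
\begin{equation}\label{eq:cells}
(t_k,t_k+\eps)\subset[0,T],\qquad k=1,\dots,n,\qquad T/2\le n\le T/\eps,
\end{equation}
which contain no grid point. Put $f(s)=e^{\A(\eps-s)}\e$. For $0<s<\eps$ we have
\begin{equation}\label{eq:cellkernel}
g(x_j-t_k-s)=\one_{\{x_j\ge t_k+\eps\}}\,\bb^\top e^{\A(x_j-t_k-\eps)}f(s).
\end{equation}
We shall also use the following fact about vectors $\zeta\in\C^p$:
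\begin{equation}\label{eq:indep}
\zeta^\top f\in\operatorname{span}\{1,e^{i\omega s},e^{-i\omega s}\}\text{ on }[0,\eps]\quad\Longrightarrow\quad\zeta=0 .
\end{equation}
Indeed, by analyticity $\zeta^\top f$ is then periodic on $\R$, while it tends to zero at $-\infty$. So it vanishes identically, and $\zeta^\top\A^k\e=0$ for all $k$.

\begin{lemma}\label{lem:linear}
Let Assumption \ref{ass2} hold and let $b(i\omega)\neq0$. Suppose that $s_T^{-1}\sum_jw_jY(x_j)-\F_T(\omega)\to0$ in probability for some deterministic weights $w_j=w_j(T)\in\C$. Then \eqref{G0} holds.
\end{lemma}

\begin{proof}
Put $G_T(u)=\sum_jw_jg(x_j-u)-R(\omega)e^{-i\omega u}\one_{[0,T]}(u)$. By \eqref{eq:rep} and Lemma \ref{lem:ID}, $\int\Phi(|G_T|/s_T)\,du\to0$. Suppose that \eqref{G0} fails, and take the cells \eqref{eq:cells}. By \eqref{eq:cellkernel},
\[
|G_T(t_k+s)|=|\zeta_k^\top f(s)-R(\omega)e^{-i\omega s}|,\qquad 0<s<\eps,
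\]
for some $\zeta_k\in\C^p$. The functions $\zeta^\top f$ form a finite-dimensional space, which is therefore closed under convergence in measure on $[0,\eps]$. By \eqref{eq:indep} it does not contain $R(\omega)e^{-i\omega s}$. Hence
\[
\gamma:=\inf_{\zeta\in\C^p}\int_0^\eps\min\big(1,|\zeta^\top f(s)-R(\omega)e^{-i\omega s}|^2\big)\,ds>0 .
\]
Now \eqref{eq:doubling} gives $\int\Phi(|G_T|/s_T)\,du\ge n\gamma\Phi(1/s_T)\ge\gamma\Phi_T(1)/2$. This contradicts Lemma \ref{lem:Phi}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:L2}]
By Lemma \ref{lem:rep} and the It\^o isometry, the mean square error equals $\sigma^2T^{-1}\|K_{\mu-\lambda}\|_2^2$. The upper bound follows from \eqref{eq:split}, Lemma \ref{lem:upper} and Lemma \ref{lem:long}(b).

For the lower bound put $J_j=[x_{j-1}-\eps_0d_j,x_{j-1}+\eps_0d_j]$ and $F(h)=h^2\min(h,1)^{2m-2}$. Lemma \ref{lem:local} and the Cauchy--Schwarz inequality give
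\[
\int_{J_j}|K_{\mu-\lambda}(u)|^2\,du\ge c\,d_jF(h_j).
\]
We select disjoint intervals as in Vitali's covering lemma. Choose a remaining index $j$ with the largest $h_j$, discard all remaining $i$ with $J_i\cap J_j\ne\emptyset$ (including $j$), and repeat. For the indices $i$ discarded with $j$, the intervals $(x_{i-1},x_{i-1}+\eps_0d_i)$ are disjoint and lie in an interval of length $5\eps_0d_j$. As $F$ is increasing, these indices satisfy $\sum_id_iF(h_i)\le5d_jF(h_j)$. Summing over the chosen $j$ proves the lower bound.

If $\sum_jh_j^2=o(T)$, the upper bound tends to zero. If the lower bound tends to zero, then $\sum_{h_j\ge\eps}h_j^2=o(T)$ for every $\eps>0$. Since $\sum_{h_j<\eps}h_j^2\le\eps T$, the last assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The implications (ii)$\Rightarrow$(iii) and (iv)$\Rightarrow$(v) are trivial, and (ii)$\Rightarrow$(iv) follows from Proposition \ref{prop:cont}.

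\emph{Step 1: (i) implies (ii).} Put $f_T=K_{\mu^\sh-\lambda}$. By Lemma \ref{lem:upper} and \eqref{G0}, we have $|f_T|\le CB$ and $\|f_T\|_1=o(T)$. We apply Markov's inequality on $[0,T]$ and Lemma \ref{lem:Phi}(b) on $(-\infty,0)$. For every $\eps>0$ this gives
\[
\int\Phi(|f_T|/s_T)\,du\le\Phi_T(\eps)+\Phi_T(C)\frac{\|f_T\|_1}{\eps T}+C\Phi(1/s_T)\to c_0\eps^\alpha .
\]
Thus \eqref{G0} alone makes $K_{\mu^\sh-\lambda}$ negligible. Condition \eqref{G1} implies $\hmax=o(s_T)$, so $K_{\mu^\lo}$ is negligible by Lemmas \ref{lem:upper}(a) and \ref{lem:long}(c). Now (ii) follows from Lemma \ref{lem:rep} and \eqref{eq:negl}.

\emph{Step 2: (iii) implies (i).} Lemma \ref{lem:linear} gives \eqref{G0}. By Lemma \ref{lem:ID}, $\int\Phi(|K_{\mu-\lambda}|/s_T)\,du\to0$ at the frequency $\omega_0$. Lemma \ref{lem:long}(a) then shows that $\hmax=o(s_T)$, and Lemma \ref{lem:long}(c) gives \eqref{G1}.

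\emph{Step 3: if $\alpha>1$, then (v) implies (iii).} Write $K=K_\mu$ and $R=R(\omega_0)$. The variables $\T_T(\omega_0)$ and $s_T^{-1}R\int_0^Te^{-i\omega_0u}dL(u)$ have the same limit law. Applying Lemma \ref{lem:ID} to both, we get
\begin{equation}\label{eq:energy}
\int\Phi(z|K(u)|/s_T)\,du\to c_0z^\alpha|R|^\alpha\qquad\text{for every }z>0 .
\end{equation}
Suppose that $\hmax/s_T\to\infty$ along a sequence. By Lemma \ref{lem:long}(a), the limit in \eqref{eq:energy} would be at least $c\Phi(1)$ for every $z>0$, which is false for small $z$. Hence $\hmax=O(s_T)$, and $\sup|K|=O(s_T)$.

Let $\xi_T=K(U_T)$, where $U_T$ is uniformly distributed on $[0,T]$. Since $s_T=o(T)$, Lemma \ref{lem:upper}(a) gives
\[
\E\xi_T=R-\frac1T\int_{-\infty}^0K(u)\,du\to R .
\]
By \eqref{eq:energy}, $\limsup\E\Phi_T(|\xi_T|)\le c_0|R|^\alpha$. Lemma \ref{lem:Phi} shows that $\Phi_T(y)\ge c_My^\beta$ for $1\le y\le Ms_T$ and large $T$. So $\E|\xi_T|^\beta$ stays bounded, and $\xi_T$ is uniformly integrable for large $T$.

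Let $\xi$ be any subsequential limit in law of $\xi_T$. Then $\E\xi=R$. By Lemma \ref{lem:Phi}(a) and Fatou's lemma, $\E|\xi|^\alpha\le|R|^\alpha$. As $|\cdot|^\alpha$ is strictly convex on $\C$, this forces $\xi=R$ almost surely. Hence $\xi_T\to R$ in probability.

Put $E_T=\{u\in[0,T]:|K(u)|\le|R|+1\}$. By bounded convergence,
\[
\int_{E_T}\Phi(|K-R|/s_T)\,du\to0,\qquad\int_{E_T}\Phi(|K|/s_T)\,du\to c_0|R|^\alpha .
\]
Comparing with \eqref{eq:energy}, we see that the integral of $\Phi(|K|/s_T)$ over $\R\setminus E_T$ tends to zero. On that set $|K-R\one_{[0,T]}|\le2|K|$. Therefore $K-R\one_{[0,T]}$ is negligible, and (iii) follows from \eqref{eq:negl} and \eqref{eq:rep}.

\emph{Step 4: if $\alpha>1$, then (i) and (vi) are equivalent.} Either statement implies $\hmax=o(s_T)$. For large $T$, \eqref{eq:doubling} and Lemma \ref{lem:Phi} give
\[
ch^2\le\Phi_T(h)\le Ch^\beta\quad(0<h\le1),\qquad\Phi_T(h)\ge ch\quad(1<h\le s_T).
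\]
The lower bounds show that (vi) implies (i). The converse follows from the upper bound, because $\sum_{h_j\le1}h_j^\beta\le\eps^{\beta-1}T+\sum_{h_j\ge\eps}h_j$ for every $\eps\in(0,1)$.

Finally, if $s_T=T^{1/\alpha}$, then $\Phi(z)\asymp z^\alpha$ on $[0,1]$. Both (vi) and \eqref{eq:alpha} imply $\hmax\le s_T$ for large $T$, so they are equivalent.
\end{proof}

\subsection{Asymptotic Normality without High-frequency Sampling}
If $\alpha>1$ and (vi) fails, the transform no longer converges to $Z$. It may still be approximately normal, and we now determine when. Let $v_T$ be a solution of
\begin{equation}\label{eq:v}
T\Phi(1/v_T)+\sum_j\Phi(h_j/v_T)=\Phi(1).
\end{equation}
A solution exists by continuity, and it satisfies $v_T>\max(1,\hmax)$ and $v_T\to\infty$. By a \emph{limit point} we mean a limit in distribution along some sequence $T\to\infty$.

\begin{theorem}\label{thm:any}
Suppose that Assumptions \ref{ass1} and \ref{ass2} hold with $\alpha>1$, and let the grids be arbitrary. Let $b(i\omega_k)\ne0$ for $k=1,\dots,d$, and put $W_T=\frac{s_T}{v_T}(\T_T(\omega_k))_{k=1,\dots,d}$.
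\begin{enumerate}
\item[(a)] The family $W_T$ is tight as $T\to\infty$, and none of the $d$ complex coordinates of a limit point is constant.
\item[(b)] If $\hmax=o(v_T)$, then all limit points are strictly $\alpha$-stable.
\item[(c)] Let $\nu\ne0$. All limit points are Gaussian if and only if $\alpha=2$ and $\hmax=o(v_T)$.
\item[(d)] In the finite variance case $v_T^2\asymp T+\sum_jh_j^2$. If moreover $\hmax=o(v_T)$, the characteristic function of $W_T$ differs by $o(1)$ from that of the centred Gaussian vector with the same covariance matrix.
\end{enumerate}
\end{theorem}

If $\nu=0$, then $W_T$ is of course exactly Gaussian.

\begin{proof}
Let $K=K_\mu$ and $R$ correspond to one of the frequencies. We have $\sup|K|\le C(1+\hmax)\le Cv_T$, and we claim that for large $T$
\begin{equation}\label{eq:order}
\int\Phi(|K(u)|/v_T)\,du\asymp1 .
\end{equation}
For the upper bound use $|K|\le CB+|K_{\mu^\lo}|$, Lemmas \ref{lem:Phi}(b) and \ref{lem:long}(c), and \eqref{eq:v}.

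For the lower bound, Lemma \ref{lem:upper}(a) gives $\int_{-T}^T|K|\,du\ge|R|T/2$ for large $T$. With $y_0=|R|/8$ it follows that $\int|K|\one_{\{|K|\ge y_0\}}du\ge|R|T/4$. Since $\beta>1$, Lemma \ref{lem:Phi}(b) yields $\Phi(y/v_T)\ge cy\Phi(1/v_T)$ for $y_0\le y\le Cv_T$. So the integral in \eqref{eq:order} is at least $cT\Phi(1/v_T)$. By Lemma \ref{lem:long}(c) it is also at least $c\sum_{h_j>1}\Phi(h_j/v_T)$. Finally, $\sum_{h_j\le1}\Phi(h_j/v_T)\le CT\Phi(1/v_T)$ by Lemma \ref{lem:Phi}(b). In view of \eqref{eq:v}, this proves \eqref{eq:order}.

The characteristic exponent of $W_T$ at $\theta\in\C^d$ is $\Psi_T(\theta)=\int\psi(\ell_{T,\theta}(u))\,du$. Here $\ell_{T,\theta}(u)=v_T^{-1}\sum_k\Re(\bar\theta_ke^{-i\omega_ku}K_k(u))$, and $K_k$ is the kernel $K_\mu$ at $\omega_k$. By \eqref{eq:order} and Lemma \ref{lem:Phi}, $|\Psi_T(\theta)|\le C|\theta|^\beta$ for $|\theta|\le1$. This gives tightness. The rest of (a) follows from \eqref{eq:order} and Lemma \ref{lem:ID}.

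If $\hmax=o(v_T)$, then $\sup|\ell_{T,\theta}|\to0$, while $\int\Phi(|\ell_{T,\theta}|)\,du$ stays bounded. Lemma \ref{lem:Phi}(c) gives $\Psi_T(t\theta)-t^\alpha\Psi_T(\theta)\to0$ for each $t>0$. The exponent of every limit point is thus homogeneous of degree $\alpha$, which is (b). By (a), these limit points are Gaussian exactly when $\alpha=2$.

Now suppose that $\hmax\ge\eps v_T$ along a sequence. By Lemma \ref{lem:long}(a), eventually $\int H(z|K|/v_T)\,du\ge cH(c\eps z)$. If $\nu\neq0$, the right side is positive for large $z$. By Lemma \ref{lem:ID}, no limit point along this sequence is Gaussian. This completes (c).

In the finite variance case $\Phi(z)\asymp z^2$ on $[0,1]$, which gives the order of $v_T$. Also $\psi(z)=-\sigma^2z^2/2+o(z^2)$ as $z\to0$. So $\hmax=o(v_T)$ implies $\Psi_T(\theta)=-\frac{\sigma^2}2\|\ell_{T,\theta}\|_2^2+o(1)$, which proves (d).
\end{proof}

The last step is the usual Lindeberg argument for L\'evy integrals; compare \cite[Proposition 1]{OP}. The next result shows that, for bounded gaps, a Gaussian limit cannot be obtained under a weaker assumption on the noise.

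\begin{prop}\label{prop:DAN}
Suppose only that Assumption \ref{ass1} holds, that $\hmax$ is bounded and that $b(i\omega)\neq0$. Assume that $n_T^{-1}\int e^{-i\omega t}Y(t)\,\mu(dt)-\gamma_T$ converges in distribution to a non-constant Gaussian vector for some $n_T>0$ and $\gamma_T\in\C$. Then $\E|L(1)|<\infty$, and $L(t)-t\,\E L(1)$ satisfies Assumption \ref{ass2} with $\alpha=2$.
\end{prop}

\begin{proof}
Here the constants may depend on the bound for $\hmax$. By Lemma \ref{lem:upper}(a), $|K_\mu|\le CB$ and $\int_0^T|K_\mu|\,du\ge|R(\omega)|T-C$. So for large $T$ we have $|K_\mu|\ge c$ on a set of measure at least $cT$. Lemma \ref{lem:ID} now shows that $TH(z/n_T)\to0$ for every $z>0$, and that $T\Phi(c/n_T)$ is bounded. In particular $n_T\to\infty$.

The logarithmic moment gives $\int_{-\infty}^0\Phi(Ce^{\kappa u})\,du<\infty$. By dominated convergence, $\int_{-\infty}^0\Phi(|K_\mu|/n_T)\,du\to0$. As the limit is not constant, Lemma \ref{lem:ID} yields $c_1>0$ such that $T\Phi(C/n_T)>c_1$ for large $T$.

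For small $z>0$ put $T=c_1/\Phi(z)$. Then $z<C/n_T$, and hence
\[
H(z)/\Phi(z)\le TH(C/n_T)/c_1\to0\qquad(z\to0).
\]
The relation $H=o(\Phi)$ at zero is the criterion for $L(T)$ to be asymptotically normal after centring and norming \cite{DM}. A law attracted to the normal law has a finite mean, which may be used for the centring.
\end{proof}

\subsection{The Weakest Possible Sampling Condition}
Condition \eqref{G1} is needed because the trapezoidal rule gives large weights to the endpoints of long gaps. Leaving these gaps out, we obtain
\[
\T_T^\sh(\omega)=\frac1{s_T}\sum_{j:\,h_j\le1}\frac{h_j}2\Big(e^{-i\omega x_{j-1}}Y(x_{j-1})+e^{-i\omega x_j}Y(x_j)\Big).
\]
The weights in this sum do not involve the model. The competing rules in the next theorem may depend on $a$, $b$ and the law of $L$.

\begin{theorem}\label{thm:best}
Suppose that Assumptions \ref{ass1} and \ref{ass2} hold, and let $b(i\omega_0)\ne0$. The following statements are equivalent.
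\begin{enumerate}
\item[(a)] Condition \eqref{G0} holds.
\item[(b)] $\T_T^\sh(\omega)-\F_T(\omega)\to0$ in probability for every $\omega\in\R$.
\item[(c)] $\widehat\F_T-\F_T(\omega_0)\to0$ in probability for some linear functions $\widehat\F_T$ of $Y(x_0),\dots,Y(x_N)$.
\end{enumerate}
They imply that the finite-dimensional distributions of $\T_T^\sh$ converge to those of $Z$. In the finite variance case they are also equivalent to
\begin{enumerate}
\item[(d)] $\widehat\F_T-\F_T(\omega_0)\to0$ in probability for some Borel functions $\widehat\F_T$ of $Y(x_0),\dots,Y(x_N)$.
\end{enumerate}
\end{theorem}

When the noise has jumps, a non-linear rule can extract information which no linear rule sees. We have to show that something is nevertheless lost in every cell. Recall that $f(s)=e^{\A(\eps-s)}\e$.

\begin{lemma}\label{lem:hidden}
Let $\eps>0$ and $\omega\in\R$. Then $\int_0^\eps\cos(\omega s)\,dL(s)$ is not almost surely equal to a Borel function of $\int_0^\eps f(s)\,dL(s)$.
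\end{lemma}

\begin{proof}
Suppose that it is. If $\nu=0$, the two integrals are jointly Gaussian, so the function can be taken affine. Then $\cos(\omega s)=\zeta^\top f(s)$ on $[0,\eps]$ for some $\zeta$, contrary to \eqref{eq:indep}.

Let $\nu\ne0$, and choose a compact set $\Lambda\subset\R\setminus\{0\}$ with $\nu(\Lambda)>0$. Let $(\Sigma_n,\Theta_n)_{n\ge0}$ be the random walk in $\R^p\times\R$ with steps distributed as $V\,(f(U),\cos\omega U)$. Here $U$ is uniform on $[0,\eps]$, and $V$ is independent of $U$ with law $\nu|_\Lambda/\nu(\Lambda)$. The jumps of $L$ with sizes in $\Lambda$ contribute a Poisson number of such steps to the two integrals, independently of the rest of $L$. By Fubini's theorem we can fix the contribution of the rest and obtain a Borel function $F$ such that
\begin{equation}\label{eq:F}
F(\Sigma_n)=\Theta_n\quad\text{almost surely, for every }n\ge0 .
\end{equation}

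By \eqref{eq:indep} the components of $f'$ are linearly independent. So the analytic function $\det(f'(s_1),\dots,f'(s_p))$ is non-zero almost everywhere, and $\Sigma_p$ has a density. Since translation is continuous in $L^1$, there is $\delta>0$ such that the laws of $\Sigma_p+y$ and $\Sigma_p+y'$ are not mutually singular whenever $|y-y'|<\delta$. Also $|\Theta_p|\le M$ for some constant $M$.

Let $G$ be the closed subgroup of $\R^{p+1}$ generated by the support of one step. For some $x\neq0$ it contains the curve $x\,(f(s),\cos\omega s)$, $0\le s\le\eps$. The connected component of zero in $G$ is a linear subspace, and it contains all vectors $(f(s)-f(0),\cos\omega s-1)$. By \eqref{eq:indep}, a vector orthogonal to all of these has its first $p$ coordinates equal to zero. Thus $G\supset\R^p\times\{0\}$, and consequently $(0,nx)\in G$ for every integer $n$.

Take $n$ with $|nx|>2M$, and let $(\Sigma',\Theta')$ and $(\Sigma'',\Theta'')$ be two further independent copies of the walk. Differences of finite sums of support points are dense in $G$. So there are $k,l\ge0$ for which the event
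\[
|\Sigma'_k-\Sigma''_l|<\delta,\qquad|\Theta'_k-\Theta''_l|>2M
\]
has positive probability. By \eqref{eq:F}, almost surely
\[
|F(\Sigma_p+\Sigma'_k)-\Theta'_k|\le M,\qquad|F(\Sigma_p+\Sigma''_l)-\Theta''_l|\le M .
\]
Condition on the two copies. On the event above, $F$ maps the two translates of $\Sigma_p$ into disjoint intervals, so their laws are mutually singular. This contradicts the choice of $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:best}]
In Step 1 of the proof of Theorem \ref{thm:main} we saw that \eqref{G0} makes $K_{\mu^\sh-\lambda}$ negligible. So (a) implies (b). Clearly (b) implies (c), and (c) implies (a) by Lemma \ref{lem:linear}. The convergence to $Z$ follows from (b) and Proposition \ref{prop:cont}. As (c) implies (d), it remains to deduce (a) from (d) in the finite variance case.

Suppose that (d) holds and \eqref{G0} fails. For the cells \eqref{eq:cells} put
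\[
\xi_k=\int_{t_k}^{t_k+\eps}f(u-t_k)\,dL(u),\qquad\eta_k=\int_{t_k}^{t_k+\eps}e^{-i\omega_0(u-t_k)}\,dL(u).
\]
These pairs are independent, with a common law which does not depend on $T$. They are independent of the $\sigma$-field $\mathcal G$ generated by the increments of $L$ outside the cells. By \eqref{eq:cellkernel}, $\widehat\F_T$ is measurable with respect to $\mathcal G$ and $\xi_1,\dots,\xi_n$. By (d) and \eqref{eq:rep}, there are therefore variables $\Gamma_T$, measurable in the same sense, such that
\[
\Gamma_T-\frac1{\sqrt T}\sum_{k=1}^ne^{-i\omega_0t_k}\eta_k\to0\quad\text{in probability.}
\]
On an extended probability space choose $\eta'_k$ such that $\eta_k$ and $\eta_k'$ are conditionally independent and identically distributed given $\xi_k$. Do this so that the triples $(\xi_k,\eta_k,\eta'_k)$ are independent of each other and of $\mathcal G$. Replacing all $\eta_k$ by $\eta_k'$ does not change the law of the last display. Hence
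\[
V_T:=\frac1{\sqrt T}\sum_{k=1}^ne^{-i\omega_0t_k}(\eta_k-\eta'_k)\to0\quad\text{in probability.}
\]
The terms $e^{-i\omega_0t_k}(\eta_k-\eta_k')$ are independent and centred, and their moduli have a fixed square integrable law. Since $T/2\le n\le T/\eps$, Lindeberg's theorem applies. Along a subsequence, $V_T$ converges in law to a Gaussian vector $V_\infty$ with $\E|V_\infty|^2\ge\frac12\E|\eta_1-\eta_1'|^2$. So $\eta_1=\eta_1'$ almost surely, which means that $\eta_1$ is almost surely a Borel function of $\xi_1$. Taking real parts contradicts Lemma \ref{lem:hidden}.
\end{proof}

\section{Illustrative examples}\label{sec4}

In all examples the frequency satisfies $b(i\omega)\neq0$.

\begin{example}[Number of observations]
Consider the finite variance case. Since $N\hmax^3\ge T^3/N^2$, condition \eqref{eq:FS} requires $N/T^{3/2}\to\infty$. Our condition holds as soon as $\hmax\to0$, however slowly, because $\sum_jh_j^2\le T\hmax$. For grids with $\hmax=O(T/N)$, such as those simulated in \cite{FS}, it is thus enough that $N/T\to\infty$. No grid and no rule can recover $\F_T(\omega)$ from fewer points. Indeed, the gaps shorter than $\eps$ cover a length of at most $N\eps$, so \eqref{G0} implies $N/T\to\infty$.
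\end{example}

\begin{example}[An interrupted record]
Let $\alpha>1$ and $s_T=T^{1/\alpha}$. Suppose that one gap has length $T^\gamma$ with $0<\gamma<1$, and that the other gaps tend to zero uniformly. Then $\T_T(\omega)\to Z(\omega)$ in distribution if and only if $\gamma<1/\alpha$, whereas $\T_T^\sh(\omega)\to Z(\omega)$ for every $\gamma<1$. In the finite variance case with $\nu\ne0$ and $\gamma\ge\frac12$ we have $v_T\asymp T^\gamma$, and the standardised trapezoidal transform is not asymptotically Gaussian.
\end{example}

\begin{example}[Renewal sampling]
In the finite variance case, let the grid consist of $0$, $T$ and the points in $(0,T)$ of a renewal process independent of $L$. Suppose that the waiting time $\tau>0$ has $\E\tau^2<\infty$; a constant $\tau$ is allowed. Almost surely $\hmax=o(\sqrt T)$ and $T^{-1}\sum_jh_j^2\to\E\tau^2/\E\tau>0$. Conditionally on almost every such grid, $\T_T(\omega)$ is asymptotically Gaussian in the sense of Theorem \ref{thm:any}(d), but it does not converge to $Z(\omega)$. Condition \eqref{G0} also fails, so no function of the data recovers $\F_T(\omega)$.
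\end{example}

\begin{example}[Cauchy noise]\label{ex:Cauchy}
Let $a(z)=z+1$, $b(z)=1$ and $\psi(z)=-|z|$, so that $\alpha=1$ and $s_T=T$. At $\omega=0$ the kernel $K_\mu$ is non-negative and has integral $T$. Hence $\T_T(0)$ is standard Cauchy, like $Z(0)$, for every grid, even for $\{0,T\}$. The restriction $\alpha>1$ in the implication (v)$\Rightarrow$(i) of Theorem \ref{thm:main} therefore cannot be dropped.
\end{example}

\section{Conclusion and Outlook}

For noise with finite variance, the limit theorem of \cite{FS} holds exactly when $T^{-1}\sum_jh_j^2\to0$. This quantity is the mean length of the gap containing a uniformly chosen time in $[0,T]$. Once the long gaps are left out, it suffices that this random length tends to zero in probability, and no rule recovers the continuous transform under a weaker condition. Approximate normality alone requires only that no single gap dominates.

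Two questions are not settled here. For noise with infinite variance we have proved that \eqref{G0} is necessary only for linear rules. Also, our limit theorems concern finitely many fixed frequencies. Limit laws for smoothed periodograms and Whittle estimators on general deterministic grids would require control of a growing number of frequencies.

\end{document}
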